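# How Many Functions Does a Subgradient of a Supremum Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hantoute and López proved that, in a reflexive Banach space, every subgradient of a supremum of proper lower semicontinuous convex functions is a subgradient of the supremum of a countable subfamily. We study how far this reduction extends, and what is gained from a compact index set with upper semicontinuous dependence on the index. With or without this compactness hypothesis, a product of nonzero reflexive Banach spaces admits countable reduction exactly when it has countably many factors. For an uncountable cardinal $\kappa$, fewer than $\kappa$ functions suffice in all such products if and only if $\kappa$ is $\omega_1$-strongly compact. Under the compactness hypothesis, they suffice if and only if there is a measurable cardinal $\le\kappa$. In Banach spaces, compactness lowers the number of functions needed by at most one exponential, and it does not extend the norm-closure formula of Hantoute and López to any nonreflexive space.

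## 1 Introduction

A basic task of convex analysis is to recover the subdifferential of $f:=\sup_{t\in T}f_t$ from the data functions $f_t$. Among many contributions we mention those of Valadier [20], Hantoute, López and Zălinescu [10], Pérez-Aros [17], Correa, Hantoute and López [5, 6], and Caro and Hantoute [4].

Let $X$ be a real separated locally convex space, and let the $f_t$ belong to the class $\Gamma_0(X)$ of proper, convex, lower semicontinuous (lsc) functions. Write $f_J:=\sup_{t\in J}f_t$. Hantoute and López [9, Corollary 6] showed that, for $x\in\operatorname{dom}f$,

$$\partial f(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\Big(\bigcup\big\{\partial_\varepsilon f_J(x):\ J\subset T\text{ finite},\ f_J(x)\ge f(x)-\varepsilon\big\}\Big),\tag{1}$$

where cl is the $w^*$-closure. In reflexive Banach spaces they obtained two refinements. First, the norm closure can be used in (1) [9, Corollary 8]. Second, for each $x^*\in\partial f(x)$ there is a countable $J\subset T$ with

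$$f_J(x)=f(x)\quad\text{and}\quad x^*\in\partial f_J(x)\tag{2}$$

[9, Proposition 9]. When (2) holds, we say that $J$ *carries* $x^*$.

Another part of [9] concerns the compact setting:

**(H)** $T$ is compact Hausdorff, and $t\mapsto f_t(z)$ is upper semicontinuous (usc) for each $z\in X$.

We ask how far the two refinements survive outside reflexive Banach spaces, and whether (H) helps. Compactifying the index set, as in [6], does not answer this, because it adds functions to the family.

Let $r(X)$ be the least infinite cardinal $\kappa$ such that every subgradient of every such supremum on $X$ is carried by at most $\kappa$ indices. Define $r_c(X)$ in the same way for families satisfying (H). Our results are the following.

* If $X$ is a product of $\lambda\ge\aleph_0$ nonzero reflexive Banach spaces, then $r(X)\le\lambda$. If no weakly inaccessible cardinal is $\le\lambda$, then $r_c(X)=r(X)=\lambda$ (Theorem 8). Thus countable reduction fails in the reflexive space $\mathbb R^{\omega_1}$, even under (H).
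* For uncountable $\kappa$, fewer than $\kappa$ indices suffice in all products of reflexive Banach spaces exactly when $\kappa$ is $\omega_1$-strongly compact (Theorem 9). Under (H), the exact condition is that some measurable cardinal be $\le\kappa$ (Theorem 7).
* Every Banach space satisfies $r_c(X)\le r(X)\le2^{r_c(X)}$, with $r_c(X)=r(X)$ if it has a Markushevich basis (Theorem 10). For locally convex spaces, $r(X)$ can be arbitrarily large while $r_c(X)=\aleph_0$ (Theorem 11).
* The norm-closure version of (1) fails under (H) in every nonreflexive Banach space, for every infinite compact Hausdorff $T$ (Corollary 5).

All these statements are theorems of ZFC.

The closest earlier work lies in topology and Banach space theory. Bagaria and Magidor [3] proved that $\kappa$ is $\omega_1$-strongly compact exactly when every open cover of a product of Lindelöf spaces has a subcover of size $<\kappa$. The upper bound in Theorem 9 is their ultrafilter argument. Our lower bounds must use convex sets, and for this we adapt ideas of Ulam [19], Mackey [14], Mycielski [16], and Keisler and Tarski [12]. In Banach spaces, countable reduction follows at once from Corson's property (C) [7], and we use an argument of Pol [18] about that property. To our knowledge, the lower bounds under (H), the measurable threshold and the comparison of $r$ with $r_c$ are new.

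Section 2 collects the tools. Sections 3 and 4 treat families with and without (H), and Section 5 compares the two settings. The proofs adapted from classical arguments are placed in the Appendix.

## 2 Notation and Preliminary Results

We write $\mathrm I_A$ for the function equal to $0$ on $A$ and $+\infty$ elsewhere, and $1_A$ for the characteristic function of $A$. Given $x^*\in\partial f(x)$, put

$$h_t:=f_t-f(x)-\langle x^*,\cdot-x\rangle,\qquad h_J:=\sup_{t\in J}h_t.$$

The $h_t$ are weakly lsc, and

$$J\text{ carries }x^*\iff h_J\ge0\text{ on }X.\tag{3}$$

Hence $J$ fails to carry $x^*$ exactly when $h_J(z)\le-1/n$ for some $z\in X$ and some integer $n\ge1$.

Our set-theoretic terminology follows [11]. An ultrafilter is *countably complete* if it is closed under countable intersections. In that case, every real function is constant on one of its members. We use the following notions.

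* An uncountable cardinal $\kappa$ is *measurable* if it carries a nonprincipal $\kappa$-complete ultrafilter. Measurable cardinals are strongly inaccessible. A set $S$ carries a nonprincipal countably complete ultrafilter exactly when some measurable cardinal is $\le|S|$.
* A cardinal $\lambda$ is *weakly compact* if it is strongly inaccessible and every tree of height $\lambda$ with levels of size $<\lambda$ has a branch of length $\lambda$.
* An uncountable cardinal $\kappa$ is *$\omega_1$-strongly compact* if, for every set $\Lambda$, there is a countably complete ultrafilter on $\mathcal P_\kappa(\Lambda):=\{J\subset\Lambda:|J|<\kappa\}$ containing $\{J:t\in J\}$ for each $t\in\Lambda$. Equivalent definitions are given in [2, 3].

For an ultrafilter $\mathcal U$ on $S$, the ultrafilter

$$\mathcal U\otimes\mathcal U:=\{A\subset S^2:\{\alpha:\{\beta:(\alpha,\beta)\in A\}\in\mathcal U\}\in\mathcal U\}$$

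contains $B\times B$ for each $B\in\mathcal U$. It is countably complete if $\mathcal U$ is, and it concentrates off the diagonal if $\mathcal U$ is nonprincipal.

Let $\mathcal R$ be the class of closed subspaces of products of reflexive Banach spaces.

**Lemma 1** *Let $X\in\mathcal R$, and suppose that $T_0\subset T$ carries $x^*$. Let $J_s\subset T$ for $s\in S$, and let $\mathcal U$ be a countably complete ultrafilter on $S$ with $\{s:t\in J_s\}\in\mathcal U$ for each $t\in T_0$. Then some $J_s$ carries $x^*$.*

*Proof* Otherwise choose $z_s$ and $n_s$ with $h_{J_s}(z_s)\le-1/n_s$. On some member of $\mathcal U$, the integer $n_s$ has a constant value $n$. Likewise, the norm of any fixed coordinate of $z_s$ is constant on some member of $\mathcal U$. By reflexivity, each coordinate converges weakly along $\mathcal U$.

Thus $z_s$ converges weakly in the product, and its limit $z$ lies in the weakly closed subspace $X$. Weak lower semicontinuity gives $h_t(z)\le-1/n$ for all $t\in T_0$, contrary to (3). ∎

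Most of our lower bounds come from the following structure. Let $(z_\alpha,z_\alpha^*)_{\alpha<\lambda}\subset X\times X^*$ be biorthogonal, and let $C$ be the closed convex cone generated by the $z_\alpha$. Each $z_\alpha^*$ is nonnegative on $C$. We call the system *simplicial*, of length $\lambda$, if there is $e^*\in X^*$ with

$$\sum_{\alpha<\lambda}\langle z_\alpha^*,z\rangle=\langle e^*,z\rangle\qquad\text{for all }z\in C.\tag{4}$$

By the Hahn–Banach theorem, a simplicial system in a closed subspace of $X$ gives one in $X$.

We construct such systems from measures. Unless stated otherwise, a *measure* on a set $S$ is finite, nonnegative, finitely additive and defined on all subsets. It is *diffuse* if it vanishes on points, and *discrete* if $m(S)=\sum_sm(\{s\})$. For $g:S\to\mathbb R_+$, let $\int g\,dm$ be the supremum of the integrals of the simple minorants of $g$.

A family $G\subset\mathbb R_+^S$ *tests* $S$ if every measure giving a finite integral to all $g\in G$ is discrete. After subtracting point masses, this says that the only diffuse measure with this property is zero.

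**Lemma 2**

(i) *Let $m\ne0$ give a finite integral to every $g\in\mathbb R_+^S$. Then there is no infinite disjoint family of sets of positive measure, and there is a countably complete ultrafilter on $S$ whose members all have positive measure. Consequently, $\mathbb R_+^S$ tests $S$ if no measurable cardinal is $\le|S|$.*

(ii) *An infinite cardinal $\lambda$ is tested by a family of size $\le\lambda$ in each of these cases:*

* (a) *no weakly inaccessible cardinal is $\le\lambda$;*
* (b) *GCH holds, no measurable cardinal is $\le\lambda$, and $\lambda$ is not weakly compact.*

The proof is in the Appendix.

Suppose now that $G\subset\mathbb R_+^S$ contains $1_S$ and all the $1_{\{s\}}$. In the product space $\mathbb R^G$, define $z_s(g):=g(s)$, and let $C_G$ be the closed convex cone generated by the $z_s$.

**Lemma 3** *For each $z\in C_G$ there is a measure $m$ on $S$ with $\int g\,dm\le z(g)$ for all $g\in G$, and with equality for bounded $g$. If $G$ tests $S$, then the $z_s$ form a simplicial system with $\langle z_s^*,z\rangle=z(1_{\{s\}})$ and $\langle e^*,z\rangle=z(1_S)$.*

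*Proof* There is a net of finitely supported measures $m_i$ with $\int g\,dm_i\to z(g)$ for all $g\in G$. The total masses converge, so a subnet converges on every subset of $S$ to a measure $m$. Along this subnet the integrals of simple functions converge, and hence so do those of bounded functions. This proves the first assertion. If $G$ tests $S$, then $m$ is discrete, which is (4). ∎

## 3 The Compact Setting

We first construct families from which none of $\lambda$ prescribed functions can be removed. They depend on the index in a usc way for every Hausdorff topology on $T$.

**Theorem 4** *Let $X$ contain a simplicial system of infinite length $\lambda$. Let $T$ be any compact Hausdorff space with $|T|\ge\lambda$, and identify $\lambda$ with a subset of $T$. Then there is a family $\{f_t,\ t\in T\}$ of indicator functions of closed convex cones such that:*

(i) *(H) holds and $e^*\in\partial f(0)$;*

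(ii) *if $J\subset T$ is nonempty, $\alpha\in\lambda\setminus J$ and $\varepsilon\ge0$, then*

$$\langle e^*-y^*,z_\alpha\rangle\ge1\qquad\text{for all }y^*\in\partial_\varepsilon f_J(0).$$

*In particular, every set carrying $e^*$ contains $\lambda$, and $r_c(X)\ge\lambda$.*

*Proof* For $\alpha<\lambda$, set

$$K_\alpha:=\Big\{z\in C:\ \langle z_\alpha^*,z\rangle\le\sum_{\beta<\alpha}\langle z_\beta^*,z\rangle\Big\}.$$

Put $K_t:=C$ for $t\in T\setminus\lambda$, and $f_t:=\mathrm I_{K_t}$. By (4), the inequality defining $K_\alpha$ is equivalent on $C$ to

$$\langle z_\alpha^*,z\rangle+\sum_{\beta\in F}\langle z_\beta^*,z\rangle\le\langle e^*,z\rangle\qquad\text{for all finite }F\subset[\alpha,\lambda).$$

Hence $K_\alpha$ is a closed convex cone.

We check (H). If $z\notin C$, then $f_t(z)=+\infty$ for all $t$. If $z\in C$ and all its coordinates $\langle z_\alpha^*,z\rangle$ vanish, then $f_t(z)=0$ for all $t$.

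In the remaining case, let $\gamma$ be the first index with $\langle z_\gamma^*,z\rangle>0$. Then $z\notin K_\gamma$. Any other $\alpha$ with $z\notin K_\alpha$ satisfies $\langle z_\alpha^*,z\rangle>\langle z_\gamma^*,z\rangle$. The coordinates are summable, so there are only finitely many such $\alpha$. Thus $t\mapsto f_t(z)$ equals $+\infty$ on a finite set and $0$ elsewhere, and it is usc.

This also shows that every point of $\bigcap_tK_t$ has only zero coordinates. By (4), $e^*$ vanishes on $\bigcap_tK_t$, so $e^*\in\partial f(0)$.

Finally, $z_\alpha\in K_t$ for every $t\ne\alpha$. If $\alpha\notin J$, then $f_J$ vanishes on the ray $\mathbb R_+z_\alpha$. Every $y^*\in\partial_\varepsilon f_J(0)$ therefore has $\langle y^*,z_\alpha\rangle\le0$, whereas $\langle e^*,z_\alpha\rangle=1$. ∎

The first consequence is that (H) cannot replace reflexivity in [9, Corollary 8].

**Corollary 5** *Let $X$ be a Banach space and $T$ an infinite compact Hausdorff space. Formula (1) holds with the norm closure, for all families indexed by $T$ that satisfy (H), if and only if $X$ is reflexive.*

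*Proof* Sufficiency is [9, Corollary 8]. Suppose that $X$ is not reflexive, and take $e^*\ne0$. For large $M$, the set

$$A:=\{z:\langle e^*,z\rangle=1,\ \|z\|\le M\}$$

contains a translate of the unit ball of $\ker e^*$, so it is not relatively weakly compact. A bounded set that is bounded away from zero and is not relatively weakly compact contains a basic sequence [1, Theorem 1.5.6]. Let $(z_n)\subset A$ be one.

Applying $e^*$ to basis expansions gives (4). By Theorem 4, $e^*\in\partial f(0)$ is at distance at least $1/M$ from $\partial_\varepsilon f_J(0)$, for every finite $J$ and every $\varepsilon$. ∎

We turn to upper bounds. The advantage of (H) is that it provides minimal carrying sets.

**Lemma 6** *Under (H), each $x^*\in\partial f(x)$ is carried by a closed set $T_0$ none of whose proper closed subsets carries $x^*$.*

*Proof* A usc function attains its supremum on a nonempty compact set. By (3), a closed set therefore carries $x^*$ exactly when it meets each of the compact sets $\{t:h_t(z)\ge0\}$, $z\in X$. This property passes to intersections of chains, so Zorn's lemma applies. ∎

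**Theorem 7** *For an uncountable cardinal $\kappa$, the following are equivalent:*

(i) *for every $X\in\mathcal R$ and every family in $\Gamma_0(X)$ satisfying (H), each subgradient of the supremum is carried by a closed set of size $<\kappa$;*

(ii) *for every set $I$ and every family in $\Gamma_0(\mathbb R^I)$ satisfying (H), each subgradient of the supremum is carried by a set of size $<\kappa$;*

(iii) *there is a measurable cardinal $\le\kappa$.*

*Proof* Clearly (i) implies (ii). If (iii) fails, then $G=\mathbb R_+^\kappa$ tests $\kappa$ by Lemma 2(i). Lemma 3 gives a simplicial system of length $\kappa$ in $\mathbb R^G$, and Theorem 4 shows that (ii) fails.

Assume (iii). Let $\mu\le\kappa$ be measurable, and let $\mathcal U$ be a nonprincipal countably complete ultrafilter on $\mu$. Given $x^*\in\partial f(x)$, take $T_0$ from Lemma 6. We claim that there are fewer than $\mu$ continuous real functions on $T_0$.

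Otherwise, choose distinct $g_\alpha\in C(T_0)$, $\alpha<\mu$. For $\alpha\ne\beta$, the set

$$J_{\alpha\beta}:=\{t\in T_0:\ g_\alpha(t)=g_\beta(t)\}$$

is a proper closed subset of $T_0$. Fix $t\in T_0$. The function $\alpha\mapsto g_\alpha(t)$ is constant on some $B\in\mathcal U$, so $t\in J_{\alpha\beta}$ for all distinct $\alpha,\beta\in B$. Therefore

$$\{(\alpha,\beta):\alpha\ne\beta,\ t\in J_{\alpha\beta}\}\in\mathcal U\otimes\mathcal U.$$

By Lemma 1, applied on the set of off-diagonal pairs, some $J_{\alpha\beta}$ carries $x^*$. This contradicts minimality and proves the claim.

Continuous functions separate the points of $T_0$, and $\mu$ is strongly inaccessible. Hence $|T_0|\le|\mathbb R|^{|C(T_0)|}<\mu\le\kappa$. ∎

The threshold remains the same for functions that are linear on a common domain and depend continuously on $t$.

*Example 1* Let $\lambda$ be infinite, with no measurable cardinal $\le\lambda$, and put $\tau:=(2^\lambda)^+$. Let $T$ be the Stone space of the measure algebra of $\{0,1\}^\tau$. Its canonical Radon probability $\nu$ is positive on each member of the set $S$ of nonempty clopen sets. Since $\tau\le|S|\le2^\tau$, no measurable cardinal is $\le|S|$.

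Take $G:=\mathbb R_+^S$, and define $g_t(A):=1_A(t)$ and $\bar g(A):=\nu(A)$ for $A\in S$. On $\mathbb R^G$, put

$$f_t(z):=z(g_t)+\mathrm I_{C_G}(z),\qquad\langle x^*,z\rangle:=z(\bar g).$$

For $z\in C_G$, the measure $m$ of Lemma 3 is finitely supported, by Lemma 2(i). Hence $f_t(z)=\sum_Am(\{A\})1_A(t)$ is continuous in $t$, and its $\nu$-integral is $\langle x^*,z\rangle$. It follows that $x^*\in\partial f(0)$.

If $J$ misses some $A\in S$, then $f_J(z_A)\le0<\langle x^*,z_A\rangle$. So every carrying set $J$ is dense in $T$. Clopen sets are then determined by their traces on $J$, which gives $2^{|J|}\ge\tau$ and $|J|>\lambda$.

*Remark 1* The class $\mathcal R$ in Theorem 7 cannot be replaced by the class of all reflexive locally convex spaces. For every $\lambda$, the unit vectors form a simplicial system in the locally convex direct sum $\mathbb R^{(\lambda)}$.

## 4 Non-Compact Framework

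We now drop (H), and begin with a bound for an individual product.

**Theorem 8** *Let $X=\prod_{i<\lambda}X_i$, where $\lambda$ is infinite and the $X_i$ are nonzero reflexive Banach spaces.*

(i) *We have $r(X)\le\lambda$. If $\lambda$ is weakly compact, every subgradient is carried by fewer than $\lambda$ indices.*

(ii) *In cases (a) and (b) of Lemma 2, some family satisfying (H) has a subgradient that is not carried by fewer than $\lambda$ indices.*

*In particular, for every infinite $\lambda$, each of the conditions $r(X)=\aleph_0$ and $r_c(X)=\aleph_0$ is equivalent to $\lambda=\aleph_0$.*

*Proof* (i) Fix $x^*\in\partial f(x)$ and $n\ge1$. For finite $F\subset\lambda$ and $p\in\mathbb N^F$, put

$$Z_p:=\{z\in X:\|z_i\|\le p(i)\text{ for all }i\in F\}.$$

Call $p$ *good* if there is a finite $J_p\subset T$ with $h_{J_p}>-1/n$ on $Z_p$.

Every $q\in\mathbb N^\lambda$ has a good finite restriction. Indeed, the set $\prod_iq(i)B_{X_i}$ is weakly compact. Since $h_T\ge0$, it is covered by finitely many basic weakly open sets, on each of which some $h_t$ exceeds $-1/n$. These sets depend on a finite set $F$ of coordinates, so they also cover $Z_{q|F}$.

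Thus the sets $Z_p$ with $p$ good cover $X$, and there are at most $\lambda$ of them. The union of the $J_p$, over all good $p$ and all $n$, carries $x^*$.

Suppose that $\lambda$ is weakly compact. For fixed $n$, consider the tree of those $q\in\mathbb N^\beta$, $\beta<\lambda$, that have no good finite restriction. Its levels have size $<\lambda$, and it has no branch of length $\lambda$. So some level $\beta$ is empty. The good $p$ with domain in $\beta$ then suffice to cover $X$, and there are fewer than $\lambda$ of them. As $\lambda$ is regular and uncountable, the union over $n$ still has size $<\lambda$.

(ii) By Lemmas 2(ii) and 3, the space $\mathbb R^\lambda$ contains a simplicial system of length $\lambda$. It is isomorphic to a closed subspace of $X$, so Theorem 4 applies.

For the last assertion, if $\lambda>\aleph_0$, then $X$ contains $\mathbb R^{\omega_1}$ as a closed subspace, and $\aleph_1$ falls under case (a). ∎

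The next result is the counterpart of Theorem 7 for arbitrary families.

**Theorem 9** *For an uncountable cardinal $\kappa$, the following are equivalent:*

(i) *for every $X\in\mathcal R$ and every family in $\Gamma_0(X)$, each subgradient of the supremum is carried by a set of size $<\kappa$;*

(ii) *the same holds for all the spaces $X=\mathbb R^I$;*

(iii) *$\kappa$ is $\omega_1$-strongly compact.*

*Proof* Lemma 1, with $T_0=T$, $S=\mathcal P_\kappa(T)$ and $J_s=s$, shows that (iii) implies (i). Clearly (i) implies (ii).

Suppose that (iii) fails for a set $\Lambda$. Put $S:=\mathcal P_\kappa(\Lambda)$ and $G:=\mathbb R_+^S$. For $t\in\Lambda$, define

$$N_t:=\{J\in S:t\notin J\},\qquad K_t:=\{z\in C_G:z(1_{N_t})=0\},\qquad f_t:=\mathrm I_{K_t}.$$

Let $\langle e^*,z\rangle:=z(1_S)$.

Take $z\in\bigcap_tK_t$, and let $m$ be the measure given by Lemma 3. It vanishes on every $N_t$. If $m\ne0$, Lemma 2(i) would give a countably complete ultrafilter containing every $S\setminus N_t$, contrary to the choice of $\Lambda$. So $\langle e^*,z\rangle=m(S)=0$, and therefore $e^*\in\partial f(0)$.

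On the other hand, for each $J\in S$, the point $z_J$ belongs to $K_t$ for all $t\in J$, and $\langle e^*,z_J\rangle=1$. Hence $J$ does not carry $e^*$, and (ii) fails. ∎

*Remark 2* The thresholds of Theorems 7 and 9 may agree or differ, relative to the consistency of the relevant large cardinals. They agree in Magidor's model [15], where the first measurable cardinal is strongly compact. The model $L[U]$ (see [13]) has a measurable cardinal and no $\omega_1$-strongly compact one. There, $r_c(\mathbb R^I)$ is bounded as $I$ varies, while $r(\mathbb R^I)$ is unbounded.

## 5 Comparison of the Two Settings

In Banach spaces, the gain from (H) is limited. Recall that a *Markushevich basis* is a biorthogonal system $(x_\gamma,x_\gamma^*)_{\gamma\in\Gamma}$ whose vectors span a dense subspace and whose functionals separate points.

**Theorem 10** *Every Banach space $X$ satisfies*

$$r_c(X)\le r(X)\le2^{r_c(X)}.$$

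*If $X$ has a Markushevich basis, then $r_c(X)=r(X)=\sigma$, where $\sigma$ is the least infinite cardinal such that $|\{\gamma:\langle y^*,x_\gamma\rangle\ne0\}|\le\sigma$ for every $y^*\in X^*$.*

*Proof* The first inequality is immediate. Put $\kappa:=r_c(X)$, and suppose that $r(X)>2^\kappa$. Take $\delta$ and $\mathcal C$ from Lemma 12 of the Appendix, applied to the cardinal $2^\kappa$.

Recursively for $\alpha<(2^\kappa)^+$, choose $C_\alpha\in\mathcal C$ and a norm-one functional $y_\alpha^*$ that vanishes on $\{y_\beta:\beta<\alpha\}$ and is at least $\delta$ on $C_\alpha$. Then choose $y_\alpha\in\bigcap_{\beta\le\alpha}C_\beta$. Thus

$$\langle y_\alpha^*,y_\beta\rangle=0\quad(\beta<\alpha),\qquad\langle y_\alpha^*,y_\beta\rangle\ge\delta\quad(\beta\ge\alpha).$$

Lemma 13 gives an increasing sequence $(\alpha_\xi)_{\xi<\kappa^+}$ and numbers $c_\xi\ge\delta$ such that $\langle y_{\alpha_\xi}^*,y_{\alpha_\eta}\rangle=c_\xi$ whenever $\xi<\eta$. Using ordinal multiplication, set

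$$z_\xi:=y_{\alpha_{2\xi+1}},\qquad s_\xi^*:=c_{2\xi}^{-1}\,y^*_{\alpha_{2\xi}}\quad(\xi<\kappa^+),\qquad s^*_{\kappa^+}:=0.$$

Then $\|s_\xi^*\|\le1/\delta$, and $\langle s_\xi^*,z_\eta\rangle$ equals $1$ for $\xi\le\eta$ and $0$ otherwise. So the functionals $z_\xi^*:=s_\xi^*-s_{\xi+1}^*$ are biorthogonal to the $z_\xi$.

For $z=z_\eta$, the function $\xi\mapsto\langle s_\xi^*,z\rangle$ is continuous and nonincreasing on the ordinal interval $[0,\kappa^+]$. By uniform convergence, the same is true for every $z$ in the closed convex cone generated by the $z_\eta$. For such $z$, transfinite induction gives

$$\sum_{\eta<\xi}\langle z_\eta^*,z\rangle=\langle s_0^*-s_\xi^*,z\rangle\qquad(\xi\le\kappa^+).$$

The system is therefore simplicial, with $e^*=s_0^*$. Theorem 4 gives $r_c(X)\ge\kappa^+$, a contradiction.

Now let $X$ have a Markushevich basis. Suppose that $r(X)>\sigma$, and apply Lemma 12 to $\sigma$. Recursively choose $C_n\in\mathcal C$ and a norm-one $y_n^*$ that is at least $\delta$ on $C_n$ and vanishes at each $x_\gamma$ at which some $y_k^*$, $k<n$, does not. At each $x_\gamma$, at most one $y_n^*$ is nonzero, so $y_n^*\to0$ in the $w^*$-topology. This contradicts $\bigcap_nC_n\ne\emptyset$. Hence $r(X)\le\sigma$.

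Finally, suppose that $\kappa<\sigma$. Then some $e^*$ is nonzero at $\kappa^+$ of the $x_\gamma$. We can select $\kappa^+$ such indices for which the vectors $z_\gamma:=x_\gamma/\langle e^*,x_\gamma\rangle$ are uniformly bounded. Put $z_\gamma^*:=\langle e^*,x_\gamma\rangle x_\gamma^*$.

On the closed convex cone generated by the selected vectors, every finite sum of distinct $z_\gamma^*$ is at most $e^*$. For $z$ in this cone, $\sum_\gamma\langle z_\gamma^*,z\rangle z_\gamma$ thus converges absolutely. Its sum has the same coordinates as $z$ in the Markushevich basis, so it equals $z$. Applying $e^*$ gives (4), and Theorem 4 again yields the contradiction $r_c(X)\ge\kappa^+$. ∎

For instance, $r_c(X)=\lambda$ for $X=\ell_1(\lambda)$ and for the Asplund space $X=C[0,\lambda]$, for every infinite $\lambda$. For the latter, use the basis $1_{[0,\alpha]}$, $\alpha\le\lambda$, and evaluation at $0$. The case $\sigma=\aleph_0$ of the equality $r(X)=\sigma$ corresponds to the description of property (C) for spaces with a Markushevich basis in [21].

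No comparison of this kind holds for all locally convex spaces, and no large cardinal is needed to see it. Write $\mathfrak c:=2^{\aleph_0}$.

**Theorem 11** *Let $\kappa>2^{\mathfrak c}$ be regular. Let $X$ be the space of bounded real functions on $\kappa$ whose support has size $<\kappa$, with the topology of pointwise convergence. Then $r_c(X)=\aleph_0$ and $r(X)\ge\kappa$.*

*Proof* Put $f_\alpha(z):=z(\alpha)$ for $\alpha<\kappa$. Every $z\in X$ vanishes somewhere, so $0\in\partial f(0)$. If $|J|<\kappa$, the point $-1_J$ shows that $J$ does not carry $0$. Thus $r(X)\ge\kappa$.

Now take a family satisfying (H), a subgradient $x^*$, and $T_0$ as in Lemma 6. We claim that $C(T_0)$ has density at most $\mathfrak c$. Otherwise, Riesz's lemma gives $g_\alpha\in C(T_0)$, $\alpha<\mathfrak c^+$, at mutual distances greater than $1$. The closed sets

$$J_{\alpha\beta}:=\{t\in T_0:|g_\alpha(t)-g_\beta(t)|\le1\},\qquad\alpha\ne\beta,$$

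are proper subsets of $T_0$. So for each unordered pair there are $z_{\alpha\beta}\in X$ and an integer $n_{\alpha\beta}$ with

$$\|z_{\alpha\beta}\|_\infty\le n_{\alpha\beta},\qquad h_{J_{\alpha\beta}}(z_{\alpha\beta})\le-1/n_{\alpha\beta}.$$

The Erdős–Rado theorem $\mathfrak c^+\to(\aleph_1)^2_{\aleph_0}$ [8] gives a countably infinite set $A$ on whose pairs $n_{\alpha\beta}$ has a constant value $n$. The supports of the corresponding $z_{\alpha\beta}$ have a union $D$ of size $<\kappa$. These points therefore lie in the compact set $[-n,n]^D\times\{0\}\subset X$.

Let $\mathcal U$ be a nonprincipal ultrafilter on $A$, and let $z$ be the limit of $z_{\alpha\beta}$ along $\mathcal U\otimes\mathcal U$. For each $t\in T_0$, the numbers $g_\alpha(t)$ converge along $\mathcal U$, since Riesz's lemma lets us take the $g_\alpha$ uniformly bounded. Hence $t\in J_{\alpha\beta}$ for a set of pairs in $\mathcal U\otimes\mathcal U$. It follows that $h_{T_0}(z)\le-1/n$, a contradiction.

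The claim gives $|T_0|\le2^{\mathfrak c}$, so $T_0$ has at most $2^{\mathfrak c}$ countable subsets. For $\gamma<\kappa$, the subspace $X_\gamma$ of functions supported in $\gamma$ is $\sigma$-compact. For each $n$, it is covered by countably many of the open sets $[h_t>-1/n]$, $t\in T_0$. So there is a countable $J_\gamma\subset T_0$ with $h_{J_\gamma}\ge0$ on $X_\gamma$.

Since $\kappa>2^{\mathfrak c}$ is regular, one set $J$ occurs as $J_\gamma$ for cofinally many $\gamma$. The $X_\gamma$ increase to $X$, so $J$ carries $x^*$. ∎

## 6 Concluding Remarks

Among products of nonzero reflexive Banach spaces, the countable reduction of [9] extends exactly to the countable ones. Over all such products, hypothesis (H) changes the optimal uniform bound from the first $\omega_1$-strongly compact cardinal to the first measurable cardinal. When the cardinal in question does not exist, there is no bound. For the norm-closure formula, (H) adds no Banach space to the reflexive ones.

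We have not decided whether $r_c(X)=r(X)$ for every Banach space. By Theorem 10, a counterexample would have no Markushevich basis and would satisfy $r_c(X)<r(X)\le2^{r_c(X)}$.

## Appendix

Part (i) of Lemma 2 is the argument behind Mackey's theorem [14]. Part (ii) follows Ulam's matrix argument [19] and its refinements in [12, 16], keeping count of the functions used.

*Proof of Lemma 2* (i) If $A_1,A_2,\dots$ were disjoint sets of positive measure, the function $\sum_n1_{A_n}/m(A_n)$ would have infinite integral. Repeated splitting must therefore stop, so there is a set $B$ of positive measure whose subsets all have measure $0$ or $m(B)$. Then

$$\mathcal U:=\{A:m(A\cap B)=m(B)\}$$

is an ultrafilter. If it were not countably complete, it would contain a decreasing sequence $(A_n)$ with empty intersection. The finite-valued function $\sum_n1_{A_n}$ would then have infinite integral. If $m$ is diffuse, $\mathcal U$ is nonprincipal, which gives the last assertion.

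(ii) We may assume that every set of size $<\lambda$ is tested by a family of size $\le\lambda$. This holds by induction in case (a), and by (i) and GCH in case (b).

We use the following observation. Let $A\subset\lambda$ and $\pi:A\to S'$, where $|S'|<\lambda$. Pull back a testing family of $S'$ by $\pi$, extend the functions by zero, and include them in $G$. If $m$ gives finite integrals to $G$, then the image of $m|_A$ under $\pi$ is discrete. We may do this for $\lambda$ maps $\pi$ while keeping $|G|\le\lambda$.

Always include the identity maps of the proper initial segments of $\lambda$. Suppose that $m\ne0$ is diffuse and gives finite integrals to $G$. Then $m$ vanishes on every bounded subset of $\lambda$. In each of the following cases we complete $G$ so as to obtain a contradiction.

*Case $\lambda=\aleph_0$.* Include $g(n)=n$. Its integral is infinite.

*Case $\lambda$ singular.* Partition $\lambda$ into $\operatorname{cf}\lambda$ bounded sets, and include the map sending each point to its piece. The image of $m$ is both discrete and diffuse, hence zero.

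*Case $\lambda=\mu^+$.* Choose injections $e_\alpha:\alpha\to\mu$ for $\alpha<\lambda$. Include the maps $\pi_\beta:(\beta,\lambda)\to\mu$ given by $\pi_\beta(\alpha):=e_\alpha(\beta)$. For each $\beta$, some fibre $\pi_\beta^{-1}(\xi_\beta)$ has positive measure. Uncountably many $\beta$ share the same $\xi_\beta$. Their fibres are pairwise disjoint, because each $e_\alpha$ is injective. This is impossible for a finite measure.

*Case $\lambda$ an uncountable regular limit.* This occurs only in (b). Then $\lambda$ is strongly inaccessible and not weakly compact, so there is a tree of height $\lambda$, with levels of size $<\lambda$, that has no branch of length $\lambda$. Choose a node $u_\alpha$ on each level $\alpha$. Include the maps $\pi_\beta$ sending $\alpha\ge\beta$ to the node on level $\beta$ that lies below or equals $u_\alpha$.

Give a node $u$ on level $\beta$ the mass $m(\pi_\beta^{-1}(u))$. The largest mass $p_\beta$ on level $\beta$ is positive and nonincreasing in $\beta$. Since $\operatorname{cf}\lambda>\omega$, we have $p:=\inf_\beta p_\beta>0$. The nodes of mass at least $p$ form a downward closed subtree with finite nonempty levels. An inverse limit of finite nonempty sets is nonempty, so this subtree has a branch of length $\lambda$, a contradiction. ∎

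The next lemma is Pol's argument [18], written for an arbitrary cardinal.

**Lemma 12** *Let $X$ be a Banach space with $r(X)>\kappa\ge\aleph_0$. Then there are $\delta>0$ and a family $\mathcal C$ of nonempty closed convex sets, stable under intersections of at most $\kappa$ members, with the following property. For every $A\subset X$ with $|A|\le\kappa$, some norm-one functional vanishes on $A$ and is at least $\delta$ on some member of $\mathcal C$.*

*Proof* Take a subgradient that no set of size $\le\kappa$ carries. There is $n$ such that all the sets $C_J:=[h_J\le-1/n]$, $|J|\le\kappa$, are nonempty. Otherwise, a countable union of such index sets would carry the subgradient. The family $\mathcal C_0$ of these $C_J$ has the required stability and has empty intersection.

If a closed ball $B_k$ of radius $1/k$ meets every member of $\mathcal C_{k-1}$, put $\mathcal C_k:=\{C\cap B_k:C\in\mathcal C_{k-1}\}$. This preserves stability. The process must stop. Otherwise, completeness would give a point of $\bigcap_kB_k$, and this point would belong to every closed set $C_J$.

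We obtain $\mathcal C$ and $\delta>0$ such that each closed ball of radius $\delta$ misses some member of $\mathcal C$. Apply this to the balls centred at the points of the rational span of $A$, and intersect the resulting sets. We get $C\in\mathcal C$ disjoint from the open convex set $\operatorname{span}A+\delta\operatorname{int}B_X$. Separation gives the functional. ∎

The last lemma is the usual first step in the proof of the Erdős–Rado theorem [8].

**Lemma 13** *Let $\kappa$ be infinite, and let $c(\alpha,\beta)\in\mathbb R$ be given for $\alpha<\beta<(2^\kappa)^+$. Then there is an increasing sequence $(\alpha_\xi)_{\xi<\kappa^+}$ such that, for $\xi<\eta$, the value $c(\alpha_\xi,\alpha_\eta)$ depends only on $\xi$.*

*Proof* Build an increasing sequence $(\gamma_\xi)_{\xi<\kappa^+}$ below $(2^\kappa)^+$, taking suprema at limits. There are at most $2^\kappa$ functions of the form $c(\cdot,\beta)|_A$ with $A\subset\gamma_\xi$, $|A|\le\kappa$ and $\beta\ge\gamma_\xi$. Choose $\gamma_{\xi+1}$ so that each of them is realized by some $\beta\in[\gamma_\xi,\gamma_{\xi+1})$.

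Let $\gamma:=\sup_\xi\gamma_\xi$. Every subset of $\gamma$ of size $\le\kappa$ lies in some $\gamma_\xi$. We can therefore choose $\alpha_\eta<\gamma$ recursively, above its predecessors, with $c(\alpha_\xi,\alpha_\eta)=c(\alpha_\xi,\gamma)$ for all $\xi<\eta$. ∎
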